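\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcO}{\mathcal{O}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dkl}{D_{KL}}

\begin{document}

\title{Optimal dimensional logarithmic Sobolev certificates for log-concave reference measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
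\maketitle

\begin{abstract}
For a Gaussian prior, the dimensional logarithmic Sobolev inequality (LSI) bounds the expected information gain of any observation by $\frac12\sum_k\ln(1+\lambda_k)$, where the $\lambda_k$ are the eigenvalues of the averaged Fisher information matrix in whitened coordinates. We determine what replaces this bound for an arbitrary log-concave prior, which need not satisfy any LSI. The information gain is at most a universal constant times $\sum_k\ln(1+\lambda_k\ln(e+1/\lambda_k))$, and this is optimal up to the constant in every dimension and for every spectrum. We also certify dimension reduction along arbitrary linear features. The Gaussian certificate holds unchanged for all strongly log-concave priors, and the certificate $\sum_{k>r}\ln(1+\sqrt{\lambda_k})$ holds for all log-concave priors. A random matrix construction shows that, for general features, some loss in the power of $\lambda_k$ cannot be avoided.
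\end{abstract}

\section{Introduction}

In a high-dimensional Bayesian problem the data often inform only a few directions of the parameter. Gradient-based dimension reduction looks for these directions and bounds what is lost by ignoring the others. Let $X$ have the prior, or reference, law $\mu$ on $\R^d$. Let $Y$ be an observation with conditional density $\ell^y(x)$, and let $\d\pi^y\propto\ell^y\d\mu$ be the posterior. Given features $U_r\in\R^{d\times r}$ with orthonormal columns, one approximates $\pi^y$ by measures $\d\widetilde\pi(x)\propto\ell_r(U_r^\top x)\,\d\mu(x)$. The smallest Kullback--Leibler (KL) error, averaged over the data, is a conditional mutual information \cite{CZ,BMZ}:
\begin{equation}\label{eq:error}
\mcE(U_r)=\E_Y\Big[\min_{\ell_r}\Dkl(\pi^Y\,\|\,\widetilde\pi)\Big]=I(X;Y\mid U_r^\top X).
\end{equation}
For $r=0$ this is the expected information gain $I(X;Y)$. These quantities are hard to compute. A \emph{certificate} is an upper bound for them in terms of the diagnostic matrix
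\begin{equation}\label{eq:H}
H=\E_{X,Y}\big[\nabla_x\ln\ell^Y(X)\,\nabla_x\ln\ell^Y(X)^\top\big],
\end{equation}
which can be estimated by forward simulation.

The first certificates \cite{ZCLSM,CZ} came from the logarithmic Sobolev inequality (LSI) and are linear in $H$. Li, Cui, Li, Marzouk and Zahm \cite{LCLMZ} replaced the LSI by its dimensional form \cite{Dembo,BL06}. For $\mu=\mcN(0,I_d)$, and $U_r^*$ the $r$ leading eigenvectors of $H$, they obtained
\begin{equation}\label{eq:gauss}
\mcE(U_r^*)\le\frac12\sum_{k>r}\ln\big(1+\lambda_k(H)\big).
\end{equation}
Large eigenvalues enter \eqref{eq:gauss} through their logarithm, small ones enter linearly, and the dimension does not appear. The same inequality has since been used to certify experimental designs \cite{DVZ}.

The proof of \eqref{eq:gauss} uses the Gaussian form of $\mu$, and it is remarked in \cite{LCLMZ} that few other measures are known to satisfy a dimensional LSI. Many priors in use are log-concave without being Gaussian:
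\begin{itemize}
\item Laplace, Besov and total variation priors promote sparsity or preserve edges. Their exponential tails rule out an LSI with any constant.
\item Positivity, monotonicity and other convex constraints lead to truncated Gaussians and to uniform measures on convex bodies. Their Fisher information is infinite, so bounds of van Trees or Efroimovich type \cite{Efr} are vacuous.
\end{itemize}
It is therefore natural to ask for the best certificate that is valid for every log-concave prior.

The closest result we know is due to Aras, Lee, Pananjady and Courtade \cite{ALPC}. Let $C$ be the covariance of a log-concave prior, and let $\lambda_k$ be the eigenvalues of $CH$. After the best linear change of variables their inequality reads
\begin{equation}\label{eq:ALPC}
I(X;Y)\le d\,\phi\Big(\frac1d\sum_k\sqrt{\lambda_k}\Big),\qquad \phi(t)=\begin{cases}t,&t\le1,\\1+\ln t,&t>1.\end{cases}
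\end{equation}
If $\lambda_k=k^{-a}$ with $1<a<2$, this grows like $d^{1-a/2}$, while \eqref{eq:gauss} stays bounded. Other results need more than log-concavity. Dimensional refinements of the LSI are known for uniformly convex potentials \cite{BGG} and for homogeneous ones \cite{ES}. A dimension-free LSI was recently announced for subgaussian log-concave measures \cite{OAI}. Product priors with heavier tails have been treated by a nonlinear change of variables \cite{CTZ} or in the Hellinger distance \cite{FDUZ}.

Our main result, Theorem~\ref{thm:main}, answers the question for the information gain. Put
\begin{equation}\label{eq:omega}
\omega(\lambda)=\ln\big(1+\lambda\ln(e+1/\lambda)\big),\qquad\omega(0)=0.
\end{equation}
Then, for every $d$ and all $\lambda_1,\dots,\lambda_d\ge0$,
\begin{equation}\label{eq:intro}
\frac1{24}\sum_k\omega(\lambda_k)\le\sup I(X;Y)\le601\sum_k\omega(\lambda_k),
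\end{equation}
where the supremum runs over all log-concave priors and observations for which $CH$ has these eigenvalues. Up to a constant, the only price of replacing a Gaussian prior by a log-concave one is a factor $\ln(1/\lambda_k)$ on each small eigenvalue.

We also treat $r>0$. Theorem~\ref{thm:strong} shows that \eqref{eq:gauss} holds with the same constants for every strongly log-concave prior. Theorem~\ref{thm:sqrt} gives the certificate $\sum_{k>r}\ln(1+\sqrt{\lambda_k})$ for every log-concave prior. Corollary~\ref{cor:cond} gives the rate $\omega$ when the conditional covariance of the discarded coordinates is bounded. One might expect the rate $\omega$ to hold for all features, perhaps with further logarithms. Theorem~\ref{thm:loss} shows that it does not: there are log-concave priors for which
\[
\mcE(U_r^*)\ge\frac1{24}\sum_{k>r}\lambda_k^{12/13},
\]
with all the trailing eigenvalues arbitrarily small.

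The proof of \eqref{eq:intro} uses Eldan's stochastic localization \cite{Eldan} in its Bayesian form \cite{EAM,KLnotes}. Comparing an entropy with its localized version is the approach of Chen and Eldan \cite{CE}. Counting the large eigenvalues of the covariance process, rather than bounding its norm, goes back to Guan \cite{Guan} and to Klartag and Lehec \cite{KLthin}. We also rely on Letwin's variance inequality for quadratic forms \cite{Letwin}. Two ingredients are new. Each eigendirection of $H$ is localized for its own length of time, and the large eigenvalues of the covariance process are charged to an additive error, which is possible because we average over the data.

\subsection{Notations}

A log-concave measure has a Lebesgue density $e^{-W}$ with $W:\R^d\to\R\cup\{+\infty\}$ convex. For a matrix $K\succ0$, it is \emph{$K$-strongly log-concave} if $W(x)-\frac12x^\top Kx$ is convex. It is \emph{isotropic} if it has mean zero and covariance $I_d$. Whenever $H$ appears, we assume that $x\mapsto\ell^y(x)$ is positive and $C^1$ on $\R^d$ and that \eqref{eq:H} is finite. We write $U_\perp$ for an orthonormal complement of $U_r$, and set $X_r=U_r^\top X$, $X_\perp=U_\perp^\top X$ and $H_\perp=U_\perp^\top HU_\perp$. Eigenvalues are listed in decreasing order. Scalar functions act on symmetric matrices through the spectrum, and $\|\cdot\|_F$ is the Frobenius norm.

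\section{Dimension reduction with log-concave references}

\subsection{Certifiable bounds for strongly log-concave measures}

We first recall the Gaussian inequality with $r=0$, after a linear change of variables. Its proof only needs $\sqrt{\ell^y}$ to lie in the Gaussian Sobolev space, so it applies to locally Lipschitz likelihoods.

\begin{proposition}[\cite{LCLMZ}; see also \cite{Efr}]\label{prop:gauss}
If $\mu=\mcN(0,K^{-1})$, then $I(X;Y)\le\frac12\ln\det(I_d+K^{-1}H)$.
\end{proposition}

Caffarelli's contraction theorem \cite[Thm 11]{Caf} states that every $K$-strongly log-concave measure is the image of $\mcN(0,K^{-1})$ under a $1$-Lipschitz map. Such a map rotates gradients, so it controls the trace of $H$ but not its individual eigenvalues. In suitable coordinates, the trace is enough.

\begin{theorem}\label{thm:strong}
Let $\mu$ be $K$-strongly log-concave. For every $U_r$ with orthonormal columns,
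\begin{equation}\label{eq:strong}
\mcE(U_r)\le\frac12\ln\det\big(I_{d-r}+(U_\perp^\top KU_\perp)^{-1}H_\perp\big).
\end{equation}
In particular, \eqref{eq:gauss} holds whenever $K=I_d$.
\end{theorem}

\begin{proof}
Suppose first that $r=0$. Both sides are invariant under linear changes of variables, so we may assume $K+H=I_d$. Write $X=\Phi(G)$, with $G\sim\mcN(0,K^{-1})$ and $\Phi$ a $1$-Lipschitz map. Then $I(X;Y)=I(G;Y)$. By the chain rule, the diagnostic matrix $H'$ of the likelihood $\ell^y\circ\Phi$ satisfies $\tr H'\le\tr H$. Hence
\[
\ln\det(K+H')\le\tr(K+H')-d\le0=\ln\det(K+H),
\]
and Proposition~\ref{prop:gauss} applied to $(G,Y)$ gives the claim.

For $r>0$, the law of $X_\perp$ given $X_r$ is $U_\perp^\top KU_\perp$-strongly log-concave. Apply the first case conditionally on $X_r$, and average using the concavity of $\ln\det$.
\end{proof}

Equality holds in \eqref{eq:strong} for $\mu=\mcN(0,K^{-1})$ and a linear observation with Gaussian noise. So for given $K$ and $H$ the linear Gaussian model is the worst case, for all features at once.

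\subsection{Certifiable bounds for all log-concave measures}

A log-concave measure becomes strongly log-concave after a noisy linear measurement. For $N\succ0$, let
\begin{equation}\label{eq:Z}
Z=N^{1/2}X+\xi,\qquad\xi\sim\mcN(0,I_d)\ \text{independent of }(X,Y).
\end{equation}
The law of $X$ given $Z$ is $N$-strongly log-concave. Theorem~\ref{thm:strong} and the concavity of $\ln\det$ give
\begin{equation}\label{eq:givenZ}
I(X;Y\mid Z)\le\frac12\ln\det(I_d+N^{-1}H).
\end{equation}
Since $Z$ and $Y$ are independent given $X$, we also have
\begin{equation}\label{eq:chain}
I(X;Y)=I(Z;Y)+I(X;Y\mid Z).
\end{equation}

\begin{theorem}\label{thm:sqrt}
Let $\mu$ be isotropic and log-concave. For every $U_r$ with orthonormal columns, $\mcE(U_r)\le\ln\det(I_{d-r}+H_\perp^{1/2})$. In particular,
\[
\mcE(U_r^*)\le\sum_{k>r}\ln\big(1+\sqrt{\lambda_k(H)}\big).
\]
\end{theorem}

\begin{proof}
Take $Z=N^{1/2}X_\perp+\xi$ in $\R^{d-r}$, and use \eqref{eq:givenZ} and \eqref{eq:chain} conditionally on $X_r$. Gaussians maximize entropy at fixed covariance, so
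\[
I(Z;Y\mid X_r)\le I(Z;X_\perp\mid X_r)\le I(Z;X_\perp)\le\tfrac12\ln\det(I_{d-r}+N).
\]
Thus $2\mcE(U_r)\le\ln\det(I_{d-r}+N)+\ln\det(I_{d-r}+N^{-1}H_\perp)$. Choose $N=H_\perp^{1/2}+\epsilon I_{d-r}$ and let $\epsilon\to0$.
\end{proof}

For $r=0$ this improves on \eqref{eq:ALPC}, by Jensen's inequality and $\ln(1+t)\le\phi(t)$. For $r>0$ it needs no functional inequality for the conditional measures. This matters because their Poincar\'e constants can be unbounded, even for independent exponential variables \cite{PWW}.

\section{The optimal certificate for the information gain}

\subsection{Improved bounds using stochastic localization}

The square root in Theorem~\ref{thm:sqrt} comes from bounding $I(Z;Y)$ by $I(Z;X)$, which is of order $\tr N$ for small $N$. The next proposition replaces $\tr N$ by a quantity that is exponentially small in $N^{-1}$. We leave its proof to Appendix~\ref{app:loc}.

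\begin{proposition}\label{prop:loc}
Set $T=1/400$. Let $X$ be isotropic and log-concave, let $0\prec N\preceq TI_d$, and let $Y$ be any random variable defined jointly with $X$. With $Z$ as in \eqref{eq:Z},
\begin{equation}\label{eq:loc}
I(X;Y)\le3\,I(X;Y\mid Z)+\tr\exp(-TN^{-1}).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\omega$ be as in \eqref{eq:omega}.
\begin{enumerate}
\item[(i)] Let $\mu$ be log-concave with covariance $C$. For every observation,
\begin{equation}\label{eq:main}
I(X;Y)\le601\sum_{k=1}^d\omega\big(\lambda_k(CH)\big).
\end{equation}
\item[(ii)] Let $\mu$ be the product of $d$ standard exponential laws, so that $C=I_d$. For all $\lambda_1,\dots,\lambda_d\ge0$ there is an observation with $H=\diag(\lambda_1,\dots,\lambda_d)$ and
\[
I(X;Y)\ge\frac1{24}\sum_{k=1}^d\omega(\lambda_k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:lower}. For (i), both sides are affine invariant, so we take $\mu$ isotropic. Suppose that the eigenvalues $\lambda_k$ of $H$ are positive. Let $N$ have the same eigenvectors as $H$, with eigenvalues $T/\ln(e+1/\lambda_k)$. By \eqref{eq:loc} and \eqref{eq:givenZ},
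\begin{equation}\label{eq:explicit}
I(X;Y)\le\frac32\sum_k\ln\big(1+400\,\lambda_k\ln(e+1/\lambda_k)\big)+\sum_k\frac{\lambda_k}{1+e\lambda_k}.
\end{equation}
Now use $\ln(1+400t)\le400\ln(1+t)$ and $\lambda/(1+e\lambda)\le\ln(1+\lambda)\le\omega(\lambda)$. If $H$ is singular, bound it by $H+\epsilon I_d$ in \eqref{eq:givenZ} and let $\epsilon\to0$.
\end{proof}

Thus the information gain stays bounded as $d\to\infty$, uniformly over log-concave priors, exactly when $\sum_k\omega(\lambda_k)$ does. For $\lambda_k=k^{-a}$ the threshold is $a>1$, as for a Gaussian prior, whereas \eqref{eq:ALPC} requires $a>2$. We have not optimized the constants, and \eqref{eq:explicit} is the better form for numerical use.

\begin{remark}
The average over the data is needed. For the standard exponential reference and the single target $\d\pi\propto e^{-\epsilon x}\d x$ on $\R_+$, the relative Fisher information is at most $1$, while $\Dkl(\pi\,\|\,\mu)\to\infty$ as $\epsilon\to0$.
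\end{remark}

\subsection{Application to dimension reduction}

\begin{corollary}\label{cor:cond}
Let $\mu$ be log-concave, and suppose that $\Cov(X_\perp\mid X_r)\preceq\kappa I_{d-r}$ almost surely. Then
\[
\mcE(U_r)\le601\,\tr\omega(\kappa H_\perp).
\]
\end{corollary}

\begin{proof}
The function $\lambda\ln(e+1/\lambda)$ is increasing and concave, and hence so is $\omega$. Let $H_\perp(X_r)$ be the conditional second moment of $U_\perp^\top\nabla\ln\ell^Y(X)$ given $X_r$. Theorem~\ref{thm:main}, applied conditionally, gives $\mcE(U_r)\le601\,\E\tr\omega(\kappa H_\perp(X_r))$. Conclude by the concavity of $\tr\omega$.
\end{proof}

The certificates of \cite{ZCLSM,CZ} assume an LSI for the conditional measures. Corollary~\ref{cor:cond} assumes only a bound on their covariances. It holds with $\kappa=1$ when $\mu$ is isotropic and $X_\perp$ is independent of $X_r$. This covers the selection of coordinates, or of blocks with arbitrary log-concave laws, under a product prior.

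\begin{remark}
Theorem~\ref{thm:main} also certifies reduction of the data. If $Y=(Y_1,Y_2)$ with $Y_1,Y_2$ independent given $X$, then $\E\Dkl(\pi^Y\|\pi^{Y_1})=I(X;Y_2\mid Y_1)\le I(X;Y_2)$. So the cost of discarding $Y_2$ is bounded by \eqref{eq:main}, computed with the diagnostic matrix of $Y_2$, for every log-concave prior.
\end{remark}

\subsection{A power loss for general features}

The covariance assumption in Corollary~\ref{cor:cond} cannot be dropped, even for the features $U_r^*$ and even if further logarithmic factors in $1/\lambda_k$ are allowed.

\begin{theorem}\label{thm:loss}
For every $\delta\in(0,1)$ there are integers $r<d$, an isotropic log-concave prior on $\R^d$, and a smooth forward model with additive Gaussian noise such that $0<\lambda_{r+1}(H)=\dots=\lambda_d(H)\le\delta$, $\lambda_r(H)\ge1$, and
\[
\mcE(U_r^*)\ge\frac1{24}\sum_{k>r}\lambda_k(H)^{12/13}.
\]
\end{theorem}

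The proof is in Appendix~\ref{app:loss}. The retained variable is a random matrix $M$. Given $M$, the discarded variable is nearly Gaussian, with covariance a small negative power of $M$. This covariance has many large eigenvalues, in directions that depend on $M$ and are therefore invisible in the prior covariance. The law of $M$ is chosen so that the joint measure is nevertheless log-concave.

By Theorems~\ref{thm:sqrt} and~\ref{thm:loss}, the best power of the small eigenvalues in a certificate for $\mcE(U_r^*)$, valid for all log-concave priors and all $r$, lies between $1/2$ and $12/13$. We have not determined it.

\appendix

\section{Derivation of Proposition~\ref{prop:loc}}\label{app:loc}

We use the following known inequality. Its proof is recalled in Appendix~\ref{app:third}.

\begin{proposition}[Letwin \cite{Letwin}]\label{prop:third}
If $X$ is isotropic and log-concave and $M$ is symmetric, then $\Var(X^\top MX)\le8\|M\|_F^2$. Consequently $\|\E[\langle v,X\rangle XX^\top]\|_F^2\le8$ for every unit vector $v$.
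\end{proposition}

\subsection{The localization process}

Choose coordinates in which $N=\diag(n_1,\dots,n_d)$. For $0\le t\le T$ set
\[
P_t=\diag(1_{\{t<n_i\}}),\qquad S_t=\int_0^tP_s\,\d s,\qquad\theta_t=S_tX+\int_0^tP_s\,\d\xi_s,
\]
where $(\xi_t)$ is a Brownian motion independent of $(X,Y)$. Coordinate $i$ is thus observed until time $n_i$. The projections $P_t$ decrease, $S_T=N$, and we may take $Z=N^{-1/2}\theta_T$.

Let $(\mcF_t)$ be the filtration of $\theta$. The law of $X$ given $\mcF_t$ is
\[
\d\mu_t(x)\propto\exp\big(\langle\theta_t,x\rangle-\tfrac12x^\top S_tx\big)\,\d\mu(x).
\]
Let $a_t$ and $A_t$ be its mean and covariance. The innovation $B_t=\theta_t-\int_0^tP_sa_s\,\d s$ is a continuous $(\mcF_t)$-martingale with quadratic variation $S_t$. The filtering equations are (see \cite{EAM,KLnotes})
\begin{equation}\label{eq:sde}
\d a_t=A_t\,\d B_t,\qquad
\d A_t=\int(x-a_t)(x-a_t)^\top\langle x-a_t,\d B_t\rangle\,\d\mu_t(x)-A_tP_tA_t\,\d t.
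\end{equation}
Since $\mu$ has moments of all orders, the stochastic integrals below are true martingales. For $t>0$ the Brascamp--Lieb inequality \cite{BrL} gives $A_t\preceq S_t^{-1}$, that is,
\begin{equation}\label{eq:ASA}
A_tS_tA_t\preceq A_t.
\end{equation}

\subsection{Large eigenvalues of the covariance}

We only need to control $A_t$ on the coordinates that are still being observed. Set
\[
m(t)=\E\tr\big(P_tA_tP_t-3I_d\big)_+.
\]
Note that $m(t)\le\E\tr A_t\le d$.

\begin{lemma}\label{lem:cov}
We have $\int_0^Tm(t)\,\d t\le4T\sum_ie^{-T/n_i}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a potential.} For $p\ge2$ let $g(\lambda)=\min(\lambda/2,1)^p$. Define $F$ on $\R_+$ by $F(0)=F'(0)=0$ and $\lambda^2F''(\lambda)=g(\lambda)$. Then $F$ is increasing, convex and $C^2$, with bounded derivative. On $[0,2]$ we have $F=g/(p(p-1))$, and for $\lambda\ge2$ we have $F'(\lambda)\ge\frac12-\frac1\lambda$. Therefore
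\begin{equation}\label{eq:F}
F(1)\le2^{-p-1},\qquad g\le p^2F,\qquad(\lambda-3)_+\le6F(\lambda).
\end{equation}
Write $F'[\lambda,\lambda']$ for the divided difference of $F'$. The quantity $\lambda\lambda'F'[\lambda,\lambda']$ is the average of $g$ between $\lambda$ and $\lambda'$ for the measure $u^{-2}\d u$. Since $g$ is nondecreasing,
\begin{equation}\label{eq:divided}
0\le\lambda\lambda'F'[\lambda,\lambda']\le\min\big\{1,\ p^2(F(\lambda)+F(\lambda'))\big\}.
\end{equation}

\emph{Step 2: a differential inequality.} Fix $s\in(0,T]$. For $t\le s$, let $\widehat A_t$ be the compression of $A_t$ to the range of $P_s$, and put $\varphi(t)=\E\tr F(\widehat A_t)$. Let $(\alpha_i,u_i)$ be the eigenpairs of $\widehat A_t$. Let $(\sigma_k,v_k)$ be those of the compression of $A_t$ to the range of $P_t$. Define
\[
c_{ijk}=\frac1{\sqrt{\alpha_i\alpha_j\sigma_k}}\int\langle u_i,x-a_t\rangle\langle u_j,x-a_t\rangle\langle v_k,x-a_t\rangle\,\d\mu_t(x).
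\]
Under $\mu_t$ the vector $A_t^{-1/2}(x-a_t)$ is isotropic and log-concave. Each of the families $(A_t^{1/2}u_i/\sqrt{\alpha_i})$ and $(A_t^{1/2}v_k/\sqrt{\sigma_k})$ is orthonormal. So Proposition~\ref{prop:third} gives
\begin{equation}\label{eq:c}
\sum_{j,k}c_{ijk}^2\le8\quad\text{for each }i,\qquad\sum_{i,j}c_{ijk}^2\le8\quad\text{for each }k.
\end{equation}

The drift of $A_t$ in \eqref{eq:sde} is negative semidefinite, and $F'\ge0$. By It\^o's formula, the drift of $\tr F(\widehat A_t)$ is therefore at most
\[
\frac12\sum_{i,j,k}\alpha_i\alpha_jF'[\alpha_i,\alpha_j]\,\sigma_k\,c_{ijk}^2.
\]
Use $\sigma_k\le3+(\sigma_k-3)_+$. Apply the second bound in \eqref{eq:divided} to the first summand, and the first bound to the second. With \eqref{eq:c} this yields, for almost every $t\le s$,
\begin{equation}\label{eq:ode}
\varphi'(t)\le24p^2\varphi(t)+4m(t).
\end{equation}
By \eqref{eq:F}, $\varphi(0)\le2^{-p-1}\tr P_s$ and $m(s)\le6\varphi(s)$. Hence
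\begin{equation}\label{eq:duhamel}
m(s)\le3\cdot2^{-p}e^{24p^2s}\tr P_s+24\int_0^se^{24p^2(s-t)}m(t)\,\d t.
\end{equation}

\emph{Step 3: choice of $p$.} Take $p=1/(140s)$, which is at least $2$, and put $\gamma=24/140^2$. Then
\[
24p^2s=\frac\gamma s,\qquad24p^2(s-t)\le\frac\gamma t-\frac\gamma s,\qquad\frac{\ln2}{140}-2\gamma\ge T.
\]
With $\widetilde m(s)=e^{\gamma/s}m(s)$, inequality \eqref{eq:duhamel} gives
\begin{equation}\label{eq:gronwall}
\widetilde m(s)\le3e^{-T/s}\tr P_s+24\int_0^s\widetilde m(t)\,\d t.
\end{equation}
The function $\widetilde m$ is bounded. This only needs checking for $s<\min_in_i$. In that case $P_t=I_d$ for $t\le s$, so $m(t)\le6\varphi(t)$, and \eqref{eq:ode} gives $\widetilde m(s)\le3d\,e^{24s-T/s}$. Gr\"onwall's lemma applied to \eqref{eq:gronwall} now shows that
\[
\int_0^Tm(t)\,\d t\le\int_0^T\widetilde m(t)\,\d t\le3e^{24T}\sum_i\int_0^{n_i}e^{-T/s}\,\d s\le4T\sum_ie^{-T/n_i}.\qedhere
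\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}

Write $I'=I(X;Y\mid Z)$, which we may assume finite. Let $\mcG_t=\mcF_t\vee\sigma(Y)$ and $\delta_t=\E[X\mid\mcG_t]-a_t$. For a vector-valued process $w$, set
\[
\|w\|^2=\int_0^T\E|P_tw_t|^2\,\d t.
\]
Duncan's formula \cite{Duncan} gives $I(X;Z)=\frac12\|X-a\|^2$. Conditionally on $Y$ it gives $I(X;Z\mid Y)=\frac12\|X-a-\delta\|^2$. Subtracting, and using orthogonality,
\begin{equation}\label{eq:duncan}
I(Z;Y)=\tfrac12\|\delta\|^2<\infty.
\end{equation}

Let $P_s''$ be the spectral projection of $P_sA_sP_s$ for the eigenvalues above $4$, and let $P_s'=P_s-P_s''$. Both are $\mcF_s$-measurable, and $P_s'A_sP_s'\preceq4P_s$. Since $\lambda\le4(\lambda-3)$ for $\lambda\ge4$, Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:O}
\mcO:=\int_0^T\E\tr(P_s''A_s)\,\d s\le16T\sum_ie^{-T/n_i}.
\end{equation}
By \eqref{eq:sde}, $\delta=w^1+w^2+w^3$, where
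\[
w^1_t=\E[X-a_T\mid\mcG_t],\quad
w^2_t=\E\Big[\int_t^TA_sP_s'\,\d B_s\,\Big|\,\mcG_t\Big],\quad
w^3_t=\E\Big[\int_t^TA_sP_s''\,\d B_s\,\Big|\,\mcG_t\Big].
\]

\emph{The terminal term.} We have $w^1_t=\E[\delta_T\mid\mcG_t]$, so $\|w^1\|^2\le\E[\delta_T^\top N\delta_T]$. The measure $\mu_T$ is $N$-strongly log-concave, so its log-Laplace transform has Hessian at most $N^{-1}$. By the variational formula for entropy, any measure with mean $a_T+v$ has KL divergence at least $\frac12v^\top Nv$ from $\mu_T$. Applying this to the law of $X$ given $\mcG_T$ gives $\|w^1\|^2\le2I'$.

\emph{The small eigenvalues.} The process $B_t-\int_0^tP_s\delta_s\,\d s$ is the innovation for $(\mcG_t)$, and so is a $(\mcG_t)$-martingale. Hence $w^2_t=\E[\int_t^TA_sP_s'\delta_s\,\d s\mid\mcG_t]$. By Cauchy--Schwarz, Fubini and \eqref{eq:ASA},
\begin{align*}
\|w^2\|^2&\le T\int_0^T\!\!\int_0^s\E|P_tA_sP_s'\delta_s|^2\,\d t\,\d s\\
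&=T\int_0^T\E\big[\delta_s^\top P_s'A_sS_sA_sP_s'\delta_s\big]\,\d s\le4T\|\delta\|^2.
\end{align*}

\emph{The large eigenvalues.} Here we remove the conditioning by Jensen's inequality, so that $Y$ no longer appears. It\^o's isometry, Fubini and \eqref{eq:ASA} give
\[
\|w^3\|^2\le\int_0^T\E\Big|P_t\int_t^TA_sP_s''\,\d B_s\Big|^2\d t=\int_0^T\E\tr(P_s''A_sS_sA_sP_s'')\,\d s\le\mcO.
\]

Since $\sqrt{4T}=1/10$, the three bounds give $\|\delta\|\le\frac{10}9(\sqrt{2I'}+\sqrt{\mcO})$. By \eqref{eq:duncan} and Cauchy--Schwarz,
\[
I(Z;Y)\le\tfrac{50}{81}\cdot3\,(I'+\mcO)\le2I'+2\mcO.
\]
Together with \eqref{eq:chain} and \eqref{eq:O}, and since $32T\le1$, this proves \eqref{eq:loc}.\qed

\section{The variance inequality for quadratic forms}\label{app:third}

Since Proposition~\ref{prop:third} is recent, we include a proof. The argument is not ours. It follows Letwin \cite{Letwin}; see also Chen and Klartag \cite{CK} for the case $M=I_d$.

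The second assertion follows from the first. Indeed, for $M=\E[\langle v,X\rangle XX^\top]$ we have $\|M\|_F^2=\Cov(\langle v,X\rangle,X^\top MX)\le\sqrt8\,\|M\|_F$.

For the first assertion we may take $M$ invertible and replace $X$ by $|M|^{1/2}X$. It then suffices to show that $\Var(X^\top OX)\le8\tr C^2$, for $X$ centered and log-concave with covariance $C$ and for $O$ symmetric and orthogonal. By approximation, let $X$ have density $e^{-W}$ on a bounded open convex set, with $W$ smooth and its derivatives of every order bounded.

By \cite{CEK,Kla14} there is a smooth convex $\psi$ on $\R^d$ such that $\nabla\psi$ maps the probability measure $e^{-\psi}\d x$ to the law of $X$, and $\tau=\nabla^2\psi$ is positive definite and bounded. Expectations involving $\tau$ are taken under $e^{-\psi}$. Integration by parts gives $\E[Xf(X)]=\E[\tau\,\nabla f(\nabla\psi)]$, see \cite{Fathi}. Thus $\E\tau=C$ and $\sum_i\|x_i\|_{H^{-1}}^2\le\E\tr\tau^2$, where $\|\cdot\|_{H^{-1}}$ is the norm dual to $(\E|\nabla f(X)|^2)^{1/2}$.

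The inequality of Barthe and Klartag \cite{BK} states that $\Var f\le\sum_i\|\partial_if\|_{H^{-1}}^2$ for a log-concave law when $\E\nabla f=0$. Hence $\Var(X^\top OX)\le4\E\tr\tau^2$. It remains to prove that $\E\tr\tau^2\le2\tr C^2$.

The operator $Lu=\tr(\tau^{-1}\nabla^2u)-\langle\nabla W(\nabla\psi),\nabla u\rangle$ is symmetric for $e^{-\psi}$, with carr\'e du champ $\Gamma(u)=\nabla u^\top\tau^{-1}\nabla u$. Differentiating $\ln\det\tau=W(\nabla\psi)-\psi$ twice gives
\[
L\tau+\tau=Q+\tau\,\nabla^2W(\nabla\psi)\,\tau\succeq Q,\qquad Q_{ij}=\tr(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).
\]
Let $D=\sum_{ij}\Gamma(\tau_{ij})$. In an eigenbasis of $\tau$, with eigenvalues $\sigma_i$,
\[
\tr(\tau Q)=\sum_{ijk}\frac{\psi_{ijk}^2}{\sigma_i\sigma_j\sigma_k}\,\sigma_k^2\ \ge\ \sum_{ijk}\frac{\psi_{ijk}^2}{\sigma_i\sigma_j\sigma_k}\,\sigma_i\sigma_j=D,
\]
by the symmetry of the third derivatives $\psi_{ijk}$. Therefore $L\tr\tau^2\ge4D-2\tr\tau^2$.

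To integrate this, let $\chi=\eta(\psi/R)$, where $\eta$ is smooth and decreases from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Put $\zeta(t)=R^{-2}\int_t^\infty\eta'(u/R)^2\d u$. Since $L\psi$ is bounded, $\E\Gamma(\chi)=\E[\zeta(\psi)L\psi]=O(1/R)$. Moreover $\Gamma(\tr\tau^2)\le4D\tr\tau^2$. Integrating by parts against $\chi^2$,
\[
4\E[\chi^2D]\le2\E\tr\tau^2+O(R^{-1/2})\,\E[\chi^2D]^{1/2}.
\]
Letting $R\to\infty$ gives $\E D\le\frac12\E\tr\tau^2$. Finally, the Brascamp--Lieb inequality for $e^{-\psi}$, applied to each entry of $\tau$, gives $\E\tr\tau^2-\tr C^2\le\E D$.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

If the coordinates are observed independently, the mutual informations add and $H$ is diagonal. An extra independent Gaussian observation of a coordinate raises its entry of $H$ by any desired amount, and does not decrease the information. So it suffices to find, for $d=1$ and each $\lambda>0$, an observation with $H\le\lambda$ and $I(X;Y)\ge\omega(\lambda)/24$.

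Suppose $\lambda>6e^{-5}$, so that $\omega(\lambda)\le\ln(1+4\lambda)$. Take $Y=\sqrt\lambda X+\xi$ with $\xi$ standard Gaussian. Since $X$ has differential entropy $1$, the entropy power inequality gives
\[
I(X;Y)\ge\tfrac12\ln\big(1+\tfrac{e\lambda}{2\pi}\big)\ge\tfrac12\ln\big(1+\tfrac\lambda3\big)\ge\tfrac1{24}\ln(1+4\lambda).
\]

Suppose $\lambda=6e^{-L}$ with $L\ge5$. Let $Y$ be binary, with $\mathbb P(Y=1\mid X=x)=b(x)=(1+e^{-2(x-L)})^{-1}$. Then
\[
H=4\E[b(1-b)]\le4\E e^{-2|X-L|}\le\tfrac{16}3e^{-L}\le\lambda,\qquad q:=\mathbb P(Y=1)\le2e^{-L}.
\]
The KL divergence of a Bernoulli$(b)$ law from a Bernoulli$(q)$ law is at least $b\ln(1/q)-\ln2$. Since $b\ge\frac12$ on $\{X>L\}$,
\[
I(X;Y)\ge e^{-L}\big(\tfrac L2-\tfrac32\ln2\big)\ge\tfrac14Le^{-L}=\tfrac1{24}\lambda\ln(6/\lambda)\ge\tfrac1{24}\omega(\lambda).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

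Fix $\alpha=1/16$ and $\epsilon\in(0,1/2]$. The integer $n$ will tend to infinity with $\epsilon$ fixed. The parameter is a pair $(M,x)$, where $M$ is a symmetric $n\times n$ matrix and $x\in\R^n$. So $r=n(n+1)/2$ and $d=r+n$. Write $R_t=(M+tI_n)^{-1}$. We repeatedly use
\begin{equation}\label{eq:power}
y^{-a}=\frac{\sin\pi a}\pi\int_0^\infty\frac{u^{-a}}{y+u}\,\d u,\qquad0<a<1.
\end{equation}

\emph{Step 1: the prior.} Consider the probability density $\rho(s)=\frac{2\sqrt2}\pi(\frac{1-s}s)^{1/4}$ on $(0,1)$. Its Stieltjes transform is $4[1-(1-1/z)^{1/4}]$. Taking real parts on $(0,1)$, the potential $V(s)=\int\ln|s-s'|\rho(s')\,\d s'$ satisfies $V'(s)=4-2\sqrt2(\frac{1-s}s)^{1/4}$. Consequently
\[
V''(s)\ge\frac{s^{-5/4}}{\sqrt2}=\frac2\pi\int_0^\infty\frac{u^{-1/4}}{(s+u)^2}\,\d u.
\]
In an eigenbasis of $M$, with eigenvalues $s_i$, the second derivative of $\tr V(M)$ in a symmetric direction $E$ is $\sum_{ij}V'[s_i,s_j]E_{ij}^2$. Hence, for $0\prec M\prec I_n$,
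\begin{equation}\label{eq:stiff}
\partial_E^2\tr V(M)\ge\frac2\pi\int_0^\infty u^{-1/4}\tr(R_uER_uE)\,\d u.
\end{equation}
Set $\Sigma=(M+\epsilon I_n)^{-\alpha}$ and
\begin{align*}
W(M,x)&=n\tr V(M)+\tfrac12x^\top\Sigma^{-1}x,\\
\Omega&=\big\{(M,x):0\prec M\prec I_n,\ \ x^\top R_tx\le5n\,t^{-\alpha-1/4}\text{ for all }t\ge\epsilon\big\}.
\end{align*}
Let $\nu\propto e^{-W}$ be the probability measure on $\{0\prec M\prec I_n\}\times\R^n$, and let $\mu=\nu(\cdot\mid\Omega)$.

\emph{Step 2: $\mu$ is log-concave.} The set $\Omega$ is convex, because $x^\top R_tx$ is jointly convex in $(M,x)$. Fix a point of $\Omega$ and put $w=\Sigma^{-1}x$. For $t\ge\epsilon$, formula \eqref{eq:power} with $a=1-2\alpha$ gives
\begin{align}
w^\top R_tw&\le x^\top(M+tI_n)^{2\alpha-1}x\le2\alpha\int_0^\infty u^{2\alpha-1}\,x^\top R_{t+u}x\,\d u\nonumber\\
&\le10\alpha n\,\mathrm B\big(2\alpha,\tfrac14-\alpha\big)\,t^{\alpha-1/4}\le10n\,t^{\alpha-1/4}.\label{eq:w}
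\end{align}
Here we used $\mathrm B(a,b)\le1/a+1/b$ for the Beta function.

The second derivative of $\frac12x^\top\Sigma^{-1}x$ in a direction $(E,h)$ equals
\[
\big|\Sigma^{-1/2}\big(h-(\partial_E\Sigma)w\big)\big|^2-\tfrac12w^\top(\partial_E^2\Sigma)w.
\]
By \eqref{eq:power} with $a=\alpha$, and then \eqref{eq:w},
\begin{align*}
\tfrac12w^\top(\partial_E^2\Sigma)w
&\le\alpha\int_0^\infty u^{-\alpha}\,w^\top R_{u+\epsilon}ER_{u+\epsilon}ER_{u+\epsilon}w\,\d u\\
&\le\alpha\int_0^\infty u^{-\alpha}\,(w^\top R_{u+\epsilon}w)\tr(R_{u+\epsilon}ER_{u+\epsilon}E)\,\d u\\
&\le10\alpha n\int_0^\infty u^{-1/4}\tr(R_uER_uE)\,\d u.
\end{align*}
Since $10\alpha=5/8<2/\pi$, comparison with \eqref{eq:stiff} shows that $W$ is convex on $\Omega$.

\emph{Step 3: $\nu(\Omega)\to1$.} Under $\nu$, the eigenvalues of $M$ have density proportional to
\[
\prod_{i<j}|s_i-s_j|\ \prod_ie^{-nV(s_i)}\ \prod_i(s_i+\epsilon)^{-\alpha/2}\qquad\text{on }(0,1)^n.
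\]
The function $V$ is continuous on $[0,1]$, and the last product is $e^{O(n)}$ uniformly. The standard large deviation principle for log-gases at speed $n^2$ \cite[\S2.6]{AGZ} therefore applies, here on a compact interval. By the definition of $V$, its rate function at a probability measure $\sigma$ is $-\frac12\iint\ln|s-s'|\,\d(\sigma-\rho)^{\otimes2}$, which vanishes only at $\sigma=\rho$. So the empirical spectral measure of $M$ converges to $\rho$ in probability.

Given $M$, the vector $x$ has law $\mcN(0,\Sigma)$. The functions $s\mapsto t/(s+t)$, for $t\in[\epsilon,\infty]$, form a compact subset of $C[0,1]$ and are bounded away from zero. By the law of large numbers, in probability and uniformly in $t\ge\epsilon$,
\[
\frac1nx^\top R_tx=(1+o(1))\int_0^1\frac{(s+\epsilon)^{-\alpha}}{s+t}\rho(s)\,\d s.
\]
By \eqref{eq:power}, the integral is at most $\frac{2\sqrt2}{\sin(5\pi/16)}t^{-\alpha-1/4}\le4t^{-\alpha-1/4}$. Hence $\nu(\Omega)\to1$.

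\emph{Step 4: the observation.} The measure $\mu$ is invariant under $(M,x)\mapsto(OMO^\top,Ox)$ for orthogonal $O$, including $O=-I_n$. So $x$ is centered, is uncorrelated with $M$, and has covariance $vI_n$ for some $v>0$. For large $n$ we have $v\le2$, because $\int s^{-\alpha}\rho(s)\,\d s<2$. Let $\widetilde M\in\R^r$ be the centered and whitened version of $M$. Then $X=(\widetilde M,x/\sqrt v)$ is isotropic and log-concave.

Take a smooth function $\chi$ with $1_{[0,1]}\le\chi\le1_{[-1,2]}$. With independent standard Gaussian noises, observe $Y=(Y_1,Y_2)$, where
\[
Y_1=\epsilon^{\alpha/2}\chi(M/\epsilon)\,x+\xi_1,\qquad Y_2=\widetilde M+\xi_2.
\]
The off-diagonal block of $H$ is the expectation of a function that is odd in $x$, so it vanishes. The block for $\widetilde M$ is at least $I_r$. By symmetry, the other block is $\lambda I_n$, where for large $n$
\[
0<\lambda=\frac{v\epsilon^\alpha}n\,\E_\mu\tr\chi(M/\epsilon)^2\le2\epsilon^\alpha\Big(\int_0^{2\epsilon}\rho+o(1)\Big)\le6\epsilon^{13/16}.
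\]
Choose $\epsilon$ so that $6\epsilon^{13/16}\le\delta$. Then $U_r^*$ spans the coordinates of $\widetilde M$, and $\mcE(U_r^*)=I_\mu(x;Y_1\mid M)$.

\emph{Step 5: the error.} Under $\nu$, the model is linear and Gaussian given $M$. Using $\frac12\ln(1+2^{-\alpha})>\frac13$ and $\int_0^\epsilon\rho\ge\epsilon^{3/4}$,
\[
I_\nu(x;Y_1\mid M)=\frac12\E_\nu\sum_i\ln\Big(1+\frac{\epsilon^\alpha\chi(s_i/\epsilon)^2}{(s_i+\epsilon)^\alpha}\Big)\ge\frac n3\epsilon^{3/4}-o(n).
\]
Now condition also on the indicator of $\Omega$. On $\Omega^c$, bound the information carried by a Gaussian channel by half the mean square of its signal. This gives
\[
I_\nu(x;Y_1\mid M)\le\ln2+I_\mu(x;Y_1\mid M)+\tfrac12\E_\nu\big[|x|^21_{\Omega^c}\big].
\]
The last term is $o(n)$, since $\E_\nu|x|^4=O(n^2)$ and $\nu(\Omega^c)\to0$. For large $n$ we conclude that $\mcE(U_r^*)\ge\frac n4\epsilon^{3/4}\ge\frac n{24}\lambda^{12/13}$.\qed

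\end{document}
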